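\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm i}

\begin{document}

\begin{center}
{\Large\bf Hypoexponential Linear Forms with Unknown Rates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $S_n=\mu_1X_1+\dots+\mu_nX_n$, where the $X_j$ are independent copies of $X$, the coefficients are positive, and the largest coefficient occurs only once. We ask what can be said about $X$ if we know only that $S_n$ is hypoexponential, that is, distributed as a sum of $m$ independent exponential variables with unknown rates. The answer depends on the multiplicative relations among the coefficients. For every $n\ge3$, if the coefficients avoid certain finitely many hypersurfaces, then $m<n(n-1)$ forces $X$ to be hypoexponential, and $m=n$ forces it to be exponential. The bound $n(n-1)$ is sharp. For $m=n$, non-exponential solutions always exist when $n=2$, exist for $n=3$ exactly when the coefficients form a geometric progression, and never exist when $\mu_j=1/j$ and $n\ge3$. For non-negative $X$, we also determine for which such coefficients rationality of the Laplace transform passes from $S_n$ to $X$.
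\end{abstract}

\section{Introduction and Main Results}

The time needed to pass through several consecutive memoryless stages is a basic object of applied probability. We call a distribution {\it hypoexponential with $m$ phases} if it is the distribution of $Z_1+\dots+Z_m$, where $m\ge1$ and the $Z_i\sim{\rm Exp}(\lambda_i)$ are independent. The rates $\lambda_i$ may coincide. We write $a_i=1/\lambda_i$.

Let $X_1,\dots,X_n$, $n\ge2$, be independent copies of a real random variable $X$. Throughout the paper,
\begin{equation}\label{form}
S_n:=\mu_1X_1+\dots+\mu_nX_n,\qquad \mu_1>\mu_2\ge\dots\ge\mu_n>0 .
\end{equation}
If $S_n\ge0$, then $X\ge0$. Thus $S_n$ is hypoexponential with $m$ phases if and only if $X\ge0$ and its Laplace transform $\varphi(t)={\mathsf E}[e^{-tX}]$ satisfies
\begin{equation}\label{main}
\varphi(\mu_1t)\cdots\varphi(\mu_nt)=\prod_{i=1}^m\frac1{1+a_it},\qquad t\ge0,
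\end{equation}
for some $a_1,\dots,a_m>0$. Every exponential $X$ satisfies (\ref{main}) with $m=n$.

Yanev \cite{Y20}, extending a result of Arnold and Villase\~nor \cite{AV13}, proved a converse for distinct coefficients. If $X\ge0$ has a density $f$ and an exponential moment, and if $S_n$ has density
\begin{equation}\label{mix}
\sum_{j=1}^n\frac{\ell_j}{\mu_j}f\Big(\frac x{\mu_j}\Big),\qquad \ell_j=\prod_{i\ne j}\frac{\mu_j}{\mu_j-\mu_i},
\end{equation}
then $X$ is exponential. Formula (\ref{mix}) has the shape of a hypoexponential density, but it contains the unknown $f$. It is a different hypothesis from (\ref{main}). If the rates in (\ref{main}) are prescribed to be $\lambda/\mu_1,\dots,\lambda/\mu_n$, a comparison of cumulants gives $X\sim{\rm Exp}(\lambda)$ at once. This leaves the following question.

{\it Must $X$ be exponential if we know only that $S_n$ is hypoexponential with $n$ phases, and nothing about the rates?}

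The answer can be negative. For $0<q<1$, consider the hyperexponential distribution with transform
\[
\varphi_q(t)=\frac{1}{1+q}\cdot\frac1{1+t}+\frac q{1+q}\cdot\frac1{1+q^2t}=\frac{1+qt}{(1+t)(1+q^2t)} .
\]
Cancelling common factors, we find
\begin{equation}\label{blocks}
\begin{split}
\varphi_q(t)\varphi_q(qt)&=\frac1{(1+t)(1+q^3t)},\\
\varphi_q(t)\varphi_q(qt)\varphi_q(q^2t)&=\frac1{(1+t)(1+q^2t)(1+q^4t)} .
\end{split}
\end{equation}
For instance, if $X$ has density $\frac23e^{-x}+\frac43e^{-4x}$, then $X_1+\frac12X_2$ is hypoexponential with rates $1$ and $8$. By (\ref{blocks}), the answer is negative whenever the coefficients split into pairs $\{c,cq\}$ and triples $\{c,cq,cq^2\}$ with a common $q$. In particular, it is always negative for $n=2$.

We will show that for $n\ge3$ every counterexample needs arithmetic coincidences among the coefficients. By a {\it relation} we mean a non-zero vector $k\in\Z^n$ such that
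\[
k_1+\dots+k_n=0\qquad\mbox{and}\qquad \mu_1^{k_1}\cdots\mu_n^{k_n}=1 .
\]

\begin{theorem}\label{t1}
Let $S_n$ be as in (\ref{form}) with $n\ge3$. Assume that one of the following holds:
\begin{description}
\item{\rm (A)} the relations span a space of dimension less than $n/2-1$;
\item{\rm (B)} there is an index $j$ such that $k_j=0$ in every relation.
\end{description}
If $S_n$ is hypoexponential with $m<2n$ phases, then $m=n$ and $X\sim{\rm Exp}(\lambda)$ for some $\lambda>0$.
\end{theorem}

Both bounds are sharp. A two-phase $X$ gives $m=2n$. Also, for a generic choice of $\lfloor n/2\rfloor$ blocks in the counterexample above, the relations span a space of dimension $\lceil n/2\rceil-1$.

The work that followed \cite{Y20} concerns identities of type (\ref{mix}). Rastegar and Roitershtein \cite{RR25} allowed coefficients of both signs under a side condition, and Salazar \cite{S26} showed that this condition cannot be dropped. Yanev \cite{Y22} treated coefficients all but one of which are equal. To our knowledge, equation (\ref{main}) with unknown rates has not been studied. We approach it through the complex zeros of $\sum_j\mu_j^s$. The use of such zeros for linear forms goes back to Linnik (see \cite[Chapter 2]{KLR73}). They also govern whether regular variation passes from a linear form to its summands \cite{JMRS09}.

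Consider now the coefficients $\mu_j=1/j$. By Bertrand's postulate there is a prime $p$ with $n/2<p\le n$. It divides no other $j\le n$, so $k_p=0$ in every relation, and (B) holds.

\begin{corollary}
For every $n\ge3$, the sum
\[
X_1+\frac12X_2+\dots+\frac1nX_n
\]
is hypoexponential with fewer than $2n$ phases if and only if $X$ is exponential. For $n=2$ this is false.
\end{corollary}

For three summands the answer to our question is complete.

\begin{theorem}\label{t2}
Let $S_3$ be as in (\ref{form}). There is a non-exponential $X$ for which $S_3$ is hypoexponential with three phases if and only if $\mu_2^2=\mu_1\mu_3$.
\end{theorem}

When more phases are allowed, one may ask whether $X$ must be hypoexponential, in analogy with Cram\'er's decomposition theorem for the normal distribution. In the absence of relations there is an exact threshold.

\begin{theorem}\label{t3}
Let $S_n$ be as in (\ref{form}) with $n\ge3$.
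\begin{description}
\item{\rm (i)} Assume that there are no relations. If $S_n$ is hypoexponential with $m<n(n-1)$ phases, then $n$ divides $m$ and $X$ is hypoexponential with $m/n$ phases.
\item{\rm (ii)} For any distinct coefficients, there is an $X$ that is not hypoexponential and for which $S_n$ is hypoexponential with $n(n-1)$ phases.
\end{description}
\end{theorem}

The coefficient vectors excluded by Theorems \ref{t1} and \ref{t3}(i) form a dense set. It turns out, however, that only finitely many relations matter.

\begin{theorem}\label{t4}
For every $n\ge3$ there is a number $K(n)$ such that Theorems \ref{t1} and \ref{t3}(i) remain true when their hypotheses are imposed only on the relations with $\max_j|k_j|\le K(n)$.
\end{theorem}

This gives the exact dimension of the set on which the answer to our question is negative.

\begin{corollary}\label{c2}
Let $n\ge3$. Consider the set of points $(\log\mu_1,\dots,\log\mu_n)$, with coefficients as in (\ref{form}), for which some non-exponential $X$ makes $S_n$ hypoexponential with $n$ phases. This set is covered by finitely many linear subspaces of dimension $\lfloor n/2\rfloor+1$. It contains a non-empty open subset of one subspace of that dimension.
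\end{corollary}

Hypoexponential distributions, like all phase-type distributions, have rational Laplace transforms. For this larger class we obtain a necessary and sufficient condition. Call the coefficients {\it resonant} if there are a number $q\in(0,1)$ and a root of unity $\zeta$ such that the list $\mu_1,\dots,\mu_n$ splits into blocks of the form
\[
cq^{k_1},\dots,cq^{k_r},\qquad\mbox{where }k_1,\dots,k_r\in\Z\mbox{ and }\zeta^{k_1}+\dots+\zeta^{k_r}=0 .
\]
Here $c$, $r$ and the exponents may vary from block to block.

\begin{theorem}\label{t5}
Let $S_n$ be as in (\ref{form}) with $n\ge2$. The following are equivalent.
\begin{description}
\item{\rm (i)} The coefficients are not resonant.
\item{\rm (ii)} Whenever $X\ge0$ and $S_n$ has a rational Laplace transform, so does $X$.
\item{\rm (iii)} Whenever $S_n$ is hypoexponential, $X$ has a rational Laplace transform.
\end{description}
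\end{theorem}

In Section \ref{sec:2} we turn (\ref{main}) into a divisibility problem for polynomials and prove the lemmas we need. The theorems are proved in Section \ref{sec:3}, and Section \ref{sec:4} discusses their limits.

\section{Auxiliaries}\label{sec:2}

We work in the ring $\mathcal R=\Z[z_1^{\pm1},\dots,z_d^{\pm1}]$, which has unique factorization, and call its elements polynomials. A {\it monomial} is $z^v=z_1^{v_1}\cdots z_d^{v_d}$ with $v\in\Z^d$. The {\it support} of $F\in\mathcal R$ is the set of exponents with non-zero coefficient. The {\it mass} of $F$ is the sum $F(\one)$ of its coefficients. We write $F\succeq0$ if no coefficient is negative.

We call $F$ {\it cyclotomic} if it is $\pm z^u$ times a product, possibly empty, of factors $\Phi_l(z^v)$, where $v\ne0$ and $\Phi_l$ is the $l$th cyclotomic polynomial. The logarithmic Mahler measure of $F\ne0$ is
\[
J(F)=\int_{\T^d}\log|F(w)|\,dw,
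\]
where $dw$ is the uniform distribution on the torus $\T^d=\{|w_1|=\dots=|w_d|=1\}$. For $u\in\Z^d$, put $F(x^u)=F(x^{u_1},\dots,x^{u_d})$.

We will use four known results.

\begin{description}
\item{\rm (R1)} (Boyd \cite{B81}, Smyth \cite{Sm81}) If $Q\in\mathcal R$ is non-zero and $J(Q)=0$, then $Q$ is cyclotomic.

\item{\rm (R2)} (Lawton \cite{L83}) Let $Q\in\mathcal R$ be non-zero and let $\varepsilon>0$. For all $u\in\Z^d$ outside finitely many rational hyperplanes through the origin, $Q(x^u)\ne0$ and $|J(Q(x^u))-J(Q)|<\varepsilon$.

\item{\rm (R3)} (Bombieri and Zannier; see \cite{BMZ07} and \cite[Theorem 2.2]{ASZ17}) Let $B,Q\in\mathcal R$ be coprime. For all $u\in\Z^d$ outside finitely many rational hyperplanes through the origin, every common non-zero root of $B(x^u)$ and $Q(x^u)$ is a root of unity.

\item{\rm (R4)} (Ljunggren \cite{Lj60}) Let $0<a<b$ be integers and $g=\gcd(a,b)$. Then $1+x^a+x^b=TR$, where $T$ is $1$ or $1+x^g+x^{2g}$, and $R$ is $1$ or irreducible over $\Q$.
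\end{description}
Results (R2) and (R3) are needed only for Theorem \ref{t4} and its corollary, and (R4) only for Theorem \ref{t2}.

Suppose that $X\ge0$ and that $S_n$ has a rational Laplace transform. This transform has no zeros or poles on $[0,\infty)$, so
\begin{equation}\label{rat}
\prod_{j=1}^n\varphi(\mu_jt)=\prod_{i=1}^m(1+a_it)^{-\varepsilon_i},\qquad \varepsilon_i=\pm1,\quad a_i\in\C\setminus(-\infty,0].
\end{equation}
A finitely generated multiplicative subgroup of $(0,\infty)$ is free. Hence we can choose $\theta_1,\dots,\theta_d>0$, with logarithms linearly independent over $\Q$, such that all $\mu_j$ and $|a_i|$ are monomials in $\theta$. Any such choice will do. Write $\theta^s=(\theta_1^s,\dots,\theta_d^s)$ for $s\in\C$; products of vectors are taken coordinatewise. By Kronecker's theorem, every point of $\T^d$ is a limit of points $\theta^{\ii\tau}$ with $\tau\to+\infty$.

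For each value $\beta\in(-\pi,\pi)$ taken by $\arg a_i$, define $P,A_\beta\in\mathcal R$ by
\begin{equation}\label{PA}
P(\theta^s)=\sum_{j=1}^n\mu_j^s,\qquad A_\beta(\theta^s)=\sum_{i:\ \arg a_i=\beta}\varepsilon_i|a_i|^s .
\end{equation}
In the hypoexponential case (\ref{main}), only $A:=A_0$ occurs. Then $A\succeq0$ and $A(\one)=m$.

\begin{lemma}\label{l1}
Let $X\ge0$ satisfy (\ref{rat}).
\begin{description}
\item{\rm (i)} None of the quotients $A_\beta(\theta^s)/P(\theta^s)$ has a pole in $\re s>0$.
\item{\rm (ii)} Suppose that $\sum_i\varepsilon_ia_i^k=\big(\sum_bc_bb^k\big)\big(\sum_j\mu_j^k\big)$ for all integers $k\ge1$, where $b$ runs over a finite subset of $\C\setminus(-\infty,0]$ and $c_b\in\Z$. Then $\varphi(t)=\prod_b(1+bt)^{-c_b}$.
\end{description}
\end{lemma}

\begin{proof}
Put $L=-\log\varphi\ge0$. With principal logarithms,
\begin{equation}\label{log}
\sum_{j=1}^nL(\mu_jt)=\sum_{i=1}^m\varepsilon_i\log(1+a_it),\qquad t\ge0 .
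\end{equation}
The terms on the left are non-negative, so $L(t)=O(\log t)$ as $t\to\infty$. The transform of $S_n$ is analytic at $0$, so $S_n$ has an exponential moment. The same is true of $X$, because $0\le\mu_1X_1\le S_n$. Thus $L(t)=\sum_{k\ge1}l_kt^k$ near $0$. By (\ref{log}),
\[
l_k\sum_j\mu_j^k=\frac{(-1)^{k-1}}k\sum_i\varepsilon_ia_i^k .
\]
This proves (ii) near $0$, and analytic continuation proves it for all $t\ge0$.

To prove (i), take a small $\delta>0$. For $0<\re s<1$,
\[
\widehat L(s):=\int_0^\infty L(t)t^{-s-1}dt=\sum_{k\ge1}\frac{l_k\delta^{k-s}}{k-s}+\int_\delta^\infty L(t)t^{-s-1}dt .
\]
The right-hand side is meromorphic in $\re s>0$, with at most simple poles at the positive integers. Hence $H(s):=\pi^{-1}s\sin(\pi s)\widehat L(s)$ is holomorphic in that half-plane. The same transform takes $\log(1+at)$ to $\pi a^s/(s\sin\pi s)$. Therefore (\ref{log}) gives
\[
H(s)=\sum_\beta e^{\ii\beta s}\frac{A_\beta(\theta^s)}{P(\theta^s)} .
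\]
Let $\beta_0$ be the least $\beta$, and choose $\tau_k\to+\infty$ with $\theta^{\ii\tau_k}\to\one$. The holomorphic functions $e^{\beta_0\tau_k}H(s+\ii\tau_k)$ converge to the term with index $\beta_0$, uniformly on every circle in the half-plane that avoids the zeros of $P(\theta^s)$. By the maximum principle they also converge inside the circle, so this term has no poles. We subtract it from $H$ and repeat the argument.
\end{proof}

Ritt \cite{R29} proved that an entire quotient of exponential sums is an exponential sum. Here only a half-plane is available, and we make up for this by using the integrality of the coefficients.

\begin{lemma}\label{l2}
Let $P$ be as in (\ref{PA}), and let $F\in\mathcal R$ be such that $F(\theta^s)/P(\theta^s)$ has no pole in $\re s>0$. Write $F/P=B/Q$ with $B,Q$ coprime in $\mathcal R$. Then $Q$ is cyclotomic. In particular, if $P$ has no factor $\Phi_l(z^v)$ with $v\ne0$, then $P$ divides $F$.
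\end{lemma}

\begin{proof}
We may assume $F\ne0$. We first show that $Q(\theta^s)$ has no zero in $\re s>0$. Suppose that $s_0$ is such a zero. Let $D$ be a closed disc in the half-plane, centered at $s_0$ and containing no other zero. By Rouch\'e's theorem, for all $w$ in a small polydisc $\Omega\subset\C^d$ around $\one$, the function $s\mapsto Q(w\theta^s)$ has the same number $r\ge1$ of zeros $s_1(w),\dots,s_r(w)$ in $D$. The function
\[
G(w)=\prod_{k=1}^rB\big(w\theta^{s_k(w)}\big)
\]
is holomorphic in $\Omega$. Indeed, it is a polynomial in the power sums of its factors, and these are given by integrals over $\partial D$.

Every zero of $Q(\theta^s)$ in the half-plane is a zero of $B(\theta^s)$. Hence $G$ vanishes at all points $\theta^{\ii\tau}\in\Omega$ with $\tau$ real. By density it vanishes on $\Omega\cap\T^d$, and therefore on $\Omega$. So every $w\in\Omega$ has the form $z\theta^{-s}$, where $s\in\C$ and $z$ is a common zero of $B$ and $Q$. Since $B$ and $Q$ are coprime, their common zeros form an algebraic set of dimension at most $d-2$ (empty if $d=1$). The points $z\theta^{-s}$ therefore form a null set in $\C^d$, a contradiction.

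Next, order the monomials $z^v$ by the size of $\theta^v$. Since $\mu_1>\mu_2$, the leading coefficient of $P$ is $1$. As $Q$ divides $P$, its leading coefficient is $\pm1$. After multiplying $Q$ by a signed monomial, we may assume that $Q(w\theta^s)\to1$ as $\re s\to+\infty$, uniformly in $w\in\T^d$. By the theorems of Kronecker and Hurwitz, $Q(w\theta^s)\ne0$ for all $w\in\T^d$ and $\re s>0$. Consequently,
\[
N(s)=\int_{\T^d}\log|Q(w\theta^s)|\,dw
\]
is harmonic in $\re s>0$. It depends only on $\re s$ and tends to $0$ at $+\infty$, so it vanishes in the half-plane. The mean of $\log|Q|$ over a torus is a finite convex function of the logarithms of the radii. Thus $N$ is continuous on $\R$, and $J(Q)=N(0)=0$. It remains to apply (R1).
\end{proof}

The factors $\Phi_l(z^v)$ are easy to recognize. Split a polynomial into parts according to the cosets of $\Z v$ in which its exponents lie. Multiplication by $\Phi_l(z^v)$ respects this splitting. Therefore
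\begin{equation}\label{parts}
\mbox{$\Phi_l(z^v)$ divides a polynomial if and only if it divides each part.}
\end{equation}

The next two lemmas describe the non-negative multiples of $P$ that have small mass. The threshold in (a) below is the one in the known fact that an $r$-dimensional polytope with fewer than $2r$ vertices is indecomposable (see \cite{PY16}), although we do not use that fact.

\begin{lemma}\label{l3}
Let $P=z^{p_1}+\dots+z^{p_n}$, where $n\ge3$ and the $p_j\in\Z^d$ may coincide. Assume one of the following:
\begin{description}
\item{\rm (a)} the affine hull of $p_1,\dots,p_n$ has dimension $r>n/2$;
\item{\rm (b)} one of the points, say $p_n$, lies outside the affine hull of the others.
\end{description}
Then:
\begin{description}
\item{\rm (i)} $P$ has no factor $\Phi_l(z^v)$ with $v\ne0$;
\item{\rm (ii)} if $M\in\mathcal R$, $M(\one)=1$ and $MP\succeq0$, then $M$ is a monomial.
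\end{description}
\end{lemma}

\begin{proof}
(i) Suppose that $\Phi_l(z^v)$ divides $P$. By (\ref{parts}), a line parallel to $v$ that meets the support of $P$ meets it at least twice. The support then lies on at most $n/2$ parallel lines, which contradicts (a).

Assume (b), and let $E$ be the affine hull of $p_1,\dots,p_{n-1}$. The line through $p_n$ parallel to $v$ meets $E$, so $v$ is not parallel to $E$. Hence every line parallel to $v$ meets $E$ at most once, and every such line that meets the support passes through $p_n$. It follows that $P=(n-1)z^{p_1}+z^{p_n}$. This polynomial has no zero on $\T^d$, whereas $\Phi_l(z^v)$ has one.

(ii) Put $A=MP$, so that $A(\one)=n$. Assume first (b). Choose an integer linear form $h$ with $h(p_1)=\dots=h(p_{n-1})=h(p_n)-e$, where $e>0$. Let $M_-$ and $M_+$ be the parts of $M$ on which $h$ is minimal and maximal, and let $\delta\ge0$ be the difference between these two values of $h$. The corresponding parts of $A$ are
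\[
M_-(z^{p_1}+\dots+z^{p_{n-1}})\qquad\mbox{and}\qquad M_+z^{p_n}.
\]
They are non-zero, non-negative, and have disjoint supports. The mass of the first is a multiple of $n-1$. So their masses are $n-1$ and $1$, their sum is $A$, and $M_+$ is a monomial. The substitution $z^v\mapsto x^{h(v)}$ now shows that every root of $n-1+x^e$ is a root of $n-1+x^{e+\delta}$. These roots have modulus greater than $1$, so $\delta=0$ and $M=M_+$.

Under (a) we use induction on $n$. Let $W$ be the linear span of the differences $p_i-p_j$, and split $M$ according to the cosets of $W$. The products of the non-zero parts with $P$ have disjoint supports, so each is non-negative and has mass at least $n$. Hence there is only one part. After multiplying by monomials, we may assume that $M$ and $P$ are supported in $W$.

For each facet $F$ of the convex hull of $p_1,\dots,p_n$, choose a linear form $h_F$ on $W$ whose maximum over the hull is attained exactly on $F$. Let $A_F$, $M_F$, $P_F$ be the parts of $A$, $M$, $P$ on which $h_F$ is maximal. Then $A_F=M_FP_F$. A facet has at least $r$ vertices, so $n_F:=P_F(\one)\ge r>n/2$. Since $0<A_F(\one)\le n$, we get
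\begin{equation}\label{half}
M_F(\one)=1\qquad\mbox{and}\qquad A_F(\one)>n/2 .
\end{equation}
If $n_F=n-1$ for some $F$, then (b) holds and we are done. This covers $n=3$. Otherwise $n_F\le n-2$ for every $F$, and
\[
n_F-1\ge\dim F=r-1>n_F/2 .
\]
In particular $n_F\ge3$. By the induction hypothesis, $M_F$ is a monomial $z^{u_F}$.

Let $F$ and $F'$ be two facets. By (\ref{half}), the supports of $A_F$ and $A_{F'}$ have a common point. Write it as $u+p_j$ with $u$ in the support of $M$. Then $u$ maximizes both $h_F$ and $h_{F'}$ on that support, so $u_F=u=u_{F'}$. Thus all $u_F$ equal one point $u_0$. Every $u$ in the support of $M$ satisfies $h_F(u-u_0)\le0$ for all $F$. Since the hull is bounded, this forces $u=u_0$.
\end{proof}

Polynomials that become non-negative after multiplication by a sum of variables are studied in \cite{BG21,HL13}, where the number of their terms is estimated. We need a bound for the mass.

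\begin{lemma}\label{l4}
Let $P=z^{p_1}+\dots+z^{p_n}$, where $n\ge2$ and $p_1,\dots,p_n$ are affinely independent. Let $M\in\mathcal R$ have a negative coefficient, and let $\nu$ be the sum of the absolute values of the negative coefficients of $MP$. Then
\[
M(\one)+\nu\ge n-1 .
\]
\end{lemma}

\begin{proof}
For each $n$ it suffices to treat the case $\nu=0$. Indeed, fix an exponent $u$ at which $M$ has a negative coefficient. For each negative term $-cz^v$ of $MP$, add $cz^{v-p_j}$ to $M$, where $j\in\{1,2\}$ is chosen so that $v-p_j\ne u$. The new polynomial has mass $M(\one)+\nu$ and a negative coefficient at $u$, and its product with $P$ is non-negative.

So let $MP\succeq0$. Then $M(\one)\ge1$, which settles $n=2$. Let $n\ge3$ and assume the lemma for $n-1$. Split $M$ according to the cosets of the group generated by the differences $p_j-p_1$. Each non-zero part has a non-negative product with $P$, and hence positive mass. We may therefore keep just one part that has a negative coefficient. After multiplying by monomials and putting $y_j=z^{p_j-p_1}$, we have
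\[
P=P'+y_n,\qquad P'=1+y_2+\dots+y_{n-1},\qquad M=\sum_{k=0}^NM_ky_n^k,
\]
where the $M_k$ involve only $y_2,\dots,y_{n-1}$ and $M_N\ne0$. Put $M_{-1}=0$ and $c_k=M_k(\one)$. The condition $MP\succeq0$ says that
\begin{equation}\label{layers}
M_N\succeq0\qquad\mbox{and}\qquad M_kP'+M_{k-1}\succeq0\quad(0\le k\le N).
\end{equation}
In particular, $c_N\ge1$ and $(n-1)c_k+c_{k-1}\ge0$.

Suppose that some $c_k$ is negative. For each such $k$ we have $1\le k<N$, $c_{k-1}>0$ and $c_{k-1}+c_k\ge n-2$. The pairs $\{k-1,k\}$ obtained in this way are disjoint and do not contain $N$. Hence $M(\one)\ge(n-2)+c_N\ge n-1$.

Suppose now that all $c_k\ge0$. Let $k$ be the least index for which $M_k$ has a negative coefficient. Then $k<N$ and $M_{k-1}\succeq0$. By (\ref{layers}), the absolute values of the negative coefficients of $M_kP'$ sum to at most $c_{k-1}$. The induction hypothesis gives $c_k+c_{k-1}\ge n-2$, and again $M(\one)\ge n-1$.
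\end{proof}

For the last lemma, fix $n$ and $m$. Let $\mathcal S\subset\R^{n+m}$ be the set of points
\[
\omega=(\log\mu_1,\dots,\log\mu_n,\log a_1,\dots,\log a_m),
\]
with coefficients as in (\ref{form}), for which (\ref{main}) holds for some $X\ge0$. For each non-zero rational subspace $V\subset\R^{n+m}$, of dimension $d$, fix a basis of the lattice $V\cap\Z^{n+m}$. In this basis the $n+m$ coordinate functions on $V$ are given by vectors $p_1,\dots,p_{n+m}\in\Z^d$. Put
\[
P_V=\sum_{j=1}^nz^{p_j},\qquad A_V=\sum_{i=1}^mz^{p_{n+i}} .
\]
Call $V$ {\it admissible} if the denominator of $A_V/P_V$ in lowest terms is cyclotomic. The proof below adapts the descent used in \cite{FGS08,ASZ17} for greatest common divisors of sparse polynomials.

\begin{lemma}\label{l5}
The set $\mathcal S$ is covered by finitely many admissible subspaces.
\end{lemma}

\begin{proof}
For $\omega\in\mathcal S$, let $U(\omega)$ be the smallest rational subspace containing $\omega$. The coordinates of $\omega$ in its basis are linearly independent over $\Q$, so we may take them as $\log\theta_1,\dots,\log\theta_d$. By Lemmas \ref{l1} and \ref{l2}, $U(\omega)$ is admissible.

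We show by induction on $\dim V$ that, for every rational subspace $V$, the set $\mathcal S\cap V$ is covered by finitely many admissible subspaces. This is clear if $V=\{0\}$, since $0\notin\mathcal S$, and also if $V$ is admissible. Otherwise write $A_V/P_V=B/Q$ in lowest terms. By (R1), $J(Q)\ne0$.

For $u\in V\cap\Z^{n+m}$, we use the coordinates of $u$ in the basis of $V$ to define the substitution $z=x^u$. It turns $P_V$ and $A_V$ into
\[
P_u(x)=\sum_{j=1}^nx^{u_j}\qquad\mbox{and}\qquad A_u(x)=\sum_{i=1}^mx^{u_{n+i}},
\]
where $u_1,\dots,u_{n+m}$ are the coordinates of $u$ in $\R^{n+m}$. These two polynomials do not depend on $V$. By (R2) and (R3), there are rational hyperplanes $V_1,\dots,V_r$ of $V$ with the following property: for $u$ outside them, $J(Q(x^u))\ne0$, and all common non-zero roots of $B(x^u)$ and $Q(x^u)$ are roots of unity. It suffices to show that these hyperplanes cover $\mathcal S\cap V$.

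Suppose that $\omega\in\mathcal S\cap V$ lies in none of them. Choose $u\in U(\omega)\cap\Z^{n+m}$ so close in direction to $\omega$ that $u$ lies in none of them and $u_1>u_j$ for $2\le j\le n$. Then $P_u$ has leading coefficient $1$, so its divisor $Q(x^u)$ has leading coefficient $\pm1$. Since $J(Q(x^u))\ne0$, Jensen's formula gives a root $\xi$ of $Q(x^u)$ with $|\xi|>1$. It is not a root of $B(x^u)$, so it is a pole of $A_u/P_u$.

On the other hand, $U(\omega)$ is admissible. Under the substitution, its cyclotomic denominator becomes a divisor of $P_u$. It is therefore non-zero, and its non-zero roots are roots of unity. So every finite non-zero pole of $A_u/P_u$ has modulus $1$, a contradiction.
\end{proof}

\section{Proofs of the Characterization Theorems}\label{sec:3}

The characterizations are obtained in four steps.
\begin{itemize}
\item Encode the coefficients and the unknown rates by the polynomials $P$ and $A$ in (\ref{PA}).
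\item Deduce from Lemmas \ref{l1}(i) and \ref{l2} that $A/P$ has a cyclotomic denominator.
\item Show that $M=A/P$ is a polynomial, and use $A\succeq0$ to show that $M\succeq0$.
\item Conclude from Lemma \ref{l1}(ii) that $X$ is hypoexponential with $M(\one)=m/n$ phases.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{t1}]
Write $\mu_j=\theta^{p_j}$. Since the numbers $\log\theta_k$ are linearly independent over $\Q$, the relations are exactly the non-zero integer solutions of
\begin{equation}\label{dep}
\sum_{j=1}^nk_j=0,\qquad \sum_{j=1}^nk_jp_j=0 .
\end{equation}
If these solutions span a space of dimension $\rho$, then the affine hull of the $p_j$ has dimension $n-1-\rho$. Also, $p_j$ lies in the affine hull of the other points if and only if some solution has $k_j\ne0$. Thus (A) and (B) are conditions (a) and (b) of Lemma \ref{l3}.

By Lemmas \ref{l1}(i), \ref{l2} and \ref{l3}(i), $A=MP$ for some $M\in\mathcal R$. Hence $m=nM(\one)$, and $0<m<2n$ gives $M(\one)=1$. By Lemma \ref{l3}(ii), $M$ is a monomial, so $M(\theta^s)=b^s$ for some $b>0$. Lemma \ref{l1}(ii) yields $\varphi(t)=(1+bt)^{-1}$.
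\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
If $\mu_2^2=\mu_1\mu_3$, then (\ref{blocks}) with $q=\mu_2/\mu_1$ gives a non-exponential solution. Assume now that $\mu_2^2\ne\mu_1\mu_3$ and that (\ref{main}) holds with $m=3$. If there are no relations, or if $\mu_2=\mu_3$, then (B) holds and Theorem \ref{t1} applies.

In the remaining case the coefficients are distinct and their ratios are integer powers of one number. Rescaling the coefficients and $X$, we may assume that $\mu_1=1$ and $\max_ia_i=1$. Choose $\theta$ so that $\theta_1<1$ and $\mu_2,\mu_3$ are powers of $\theta_1$. With $x=z_1$,
\[
P=1+x^a+x^b,\qquad 0<a<b,\qquad b\ne2a .
\]
Write $P=TR$ as in (R4), with $g=\gcd(a,b)$. The support of $P$ is not symmetric, so $P$ is not a product of cyclotomic polynomials. Hence $R$ is irreducible and none of its roots is a root of unity. By Lemmas \ref{l1}(i) and \ref{l2}, $R$ divides $A$.

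Split $A$ according to the powers of $z_2,\dots,z_d$. Every non-zero part is divisible by $R$, so it has at least two terms. As $A(\one)=3$, there is only one part. By our normalization, $A$ is then one of
\[
2+x^c,\qquad 1+2x^c,\qquad 1+x^c+x^e\qquad(0<c<e).
\]
The polynomial $R$ is monic and $R(0)=1$, so the product of its roots has modulus $1$. This excludes the first two forms, whose roots lie all outside or all inside the unit circle.

By (R4) again, $A=T'R$, where $T'$ is $1$ or $1+x^h+x^{2h}$ and $h=\gcd(c,e)$. Thus $AT=PT'$, and $x=1$ gives $T(1)=T'(1)$. If $T=T'=1$, then $A=P$. Otherwise,
\[
(1+x^c+x^e)(1+x^g+x^{2g})=(1+x^a+x^b)(1+x^h+x^{2h}).
\]
If $g<h$, the coefficient of $x^g$ shows that $a=g$. The same comparison for the reversed polynomials shows that $b-a=g$, contrary to $b\ne2a$. If $h<g$, we get $c=e-c=h$ in the same way. Then $A=T'$ and $R=1$, which is also impossible. Hence $g=h$, and again $A=P$. By Lemma \ref{l1}(ii), $X$ is exponential.
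\end{proof}

The remaining constructions use the fact that
\begin{equation}\label{atom}
\frac{1+bt}{1+at}=\frac ba+\Big(1-\frac ba\Big)\frac1{1+at},\qquad 0<b<a,
\end{equation}
is the Laplace transform of a non-negative variable with mean $a-b$. This is the innovation of the exponential autoregression of Gaver and Lewis \cite{GL80}.

\begin{proof}[Proof of Theorem \ref{t3}]
(i) By (\ref{dep}), the points $p_j$ are affinely independent. As in the proof of Theorem \ref{t1}, $A=MP$ with $M\in\mathcal R$. Now $M(\one)=m/n<n-1$, so Lemma \ref{l4} with $\nu=0$ shows that $M\succeq0$. By Lemma \ref{l1}(ii), $X$ is hypoexponential with $m/n$ phases.

(ii) By (\ref{atom}), the function
\[
\varphi(t)=\frac{1+\mu_1\mu_2t}{(1+\mu_1^2t)(1+\mu_2^2t)}\prod_{j=3}^n\frac1{1+\mu_1\mu_jt}
\]
is the Laplace transform of some $X\ge0$. This rational function vanishes at $t=-1/(\mu_1\mu_2)$, so $X$ is not hypoexponential. Put $x=\mu_1^s$, $y=\mu_2^s$ and $w=\sum_{j\ge3}\mu_j^s$. The exponent of $(1+at)^{-1}$ in $\prod_j\varphi(\mu_jt)$ is the coefficient of $a^s$ in
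\[
(x^2-xy+y^2+xw)(x+y+w)=x^3+y^3+(2x^2+y^2)w+xw^2 .
\]
These coefficients are non-negative integers. Setting $s=0$ shows that their sum is $n(n-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Note that $2n\le n(n-1)$. Applying Lemma \ref{l5} for each $m<n(n-1)$, we obtain a finite list of admissible subspaces. For each $V$ in the list, fix a basis of the lattice of integer solutions of (\ref{dep}), where $p_1,\dots,p_n$ are now the exponents of $P_V$. Let $K(n)$ bound the absolute values of all entries of all these basis vectors.

Suppose that (\ref{main}) holds with $m<n(n-1)$, and choose $V$ in the list containing the corresponding point $\omega$. Let $\log\theta_1,\dots,\log\theta_d$ be the coordinates of $\omega$ in the basis of $V$. They need not be independent, but we still have $\mu_j=\theta^{p_j}$ and $a_i=\theta^{p_{n+i}}$. Hence each basis solution of (\ref{dep}) is a relation with $\max_j|k_j|\le K(n)$.

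If the relations of this size satisfy (A) or (B), then $P_V$ satisfies (a) or (b) of Lemma \ref{l3}. If there are none, the exponents of $P_V$ are affinely independent. In each case, admissibility and Lemma \ref{l3}(i) give $A_V=MP_V$ with $M\in\mathcal R$ and $M(\one)=m/n$. In the setting of Theorem \ref{t1}, $M$ is a monomial by Lemma \ref{l3}(ii). In the setting of Theorem \ref{t3}(i), $M\succeq0$ by Lemma \ref{l4}. Substituting $z=\theta^s$, we obtain
\[
\sum_{i=1}^ma_i^s=M(\theta^s)\sum_{j=1}^n\mu_j^s,
\]
and Lemma \ref{l1}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
By Theorem \ref{t4}, every point of the set is orthogonal to $\lceil n/2\rceil-1$ linearly independent integer vectors with entries bounded by $K(n)$. There are finitely many such systems of vectors, and each defines a subspace of dimension $\lfloor n/2\rfloor+1$.

For the second claim, take $\lfloor n/2\rfloor$ pairs $\{c,cq\}$, and replace one of them by a triple $\{c,cq,cq^2\}$ if $n$ is odd. The logarithms of $q$ and of the numbers $c$ parametrize a subspace of dimension $\lfloor n/2\rfloor+1$. The points of this subspace with strictly decreasing coordinates form a non-empty open subset of it. By (\ref{blocks}), they belong to our set.
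\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
Assume (i), and let $X\ge0$ satisfy (\ref{rat}). Suppose that some $\Phi_l(z^v)$ divides $P$. Replacing $v$ by $-v$ if necessary, we have $q:=\theta^v<1$. By (\ref{parts}), the classes of the coefficients modulo integer powers of $q$ are blocks as in the definition of resonance, with $\zeta$ a primitive $l$th root of unity. This contradicts (i).

By Lemmas \ref{l1}(i) and \ref{l2}, it follows that $A_\beta=M_\beta P$ with $M_\beta\in\mathcal R$ for every $\beta$. Thus
\[
\sum_i\varepsilon_ia_i^k=\Big(\sum_\beta e^{\ii\beta k}M_\beta(\theta^k)\Big)\sum_j\mu_j^k,\qquad k\ge1,
\]
and $\varphi$ is rational by Lemma \ref{l1}(ii). So (i) implies (ii). Clearly (ii) implies (iii).

It remains to disprove (iii) for resonant coefficients. Let $l$ be the order of $\zeta$; necessarily $l\ge2$. For each block, $\Phi_l(x)$ divides $x^{k_1}+\dots+x^{k_r}$ in $\Z[x^{\pm1}]$. Hence
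\begin{equation}\label{res}
\sum_{j=1}^n\mu_j^s=\Phi_l(q^s)\sum_bg_bb^s
\end{equation}
for finitely many numbers $b>0$ and integers $g_b$. The polynomial $(1-x^l)/\Phi_l(x)$ has integer coefficients, has degree less than $l$, and vanishes at $1$. Therefore
\[
\frac1{\Phi_l(x)}=\sum_{k\ge0}\eta_kx^k,
\]
where $\eta_0=1$ and the integers $\eta_k$ are $l$-periodic, with sum zero over a period. Choose a positive integer $N$ that bounds the absolute values of the partial sums $\sigma_k=\eta_0+\dots+\eta_k$, and put
\[
\varphi_0(t)=\prod_{k\ge0}\Big(\frac{1+q^{k+1}t}{1+q^kt}\Big)^{N+\sigma_k}=(1+t)^{-N}\prod_{k\ge0}(1+q^kt)^{-\eta_k}.
\]
By (\ref{atom}), this is the Laplace transform of a series of independent non-negative variables with summable means. It is meromorphic with infinitely many poles, so it is not rational. The product converges absolutely, and collecting factors by means of (\ref{res}) gives
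\[
\prod_{j=1}^n\varphi_0(\mu_jt)=\prod_{j=1}^n(1+\mu_jt)^{-N}\prod_b(1+bt)^{-g_b}.
\]
Finally, let $X$ have the non-rational transform $\varphi(t)=\varphi_0(t)\prod_b(1+bt/\mu_1)^{-|g_b|}$. In $\prod_j\varphi(\mu_jt)$, the new factors with $j=1$ cancel every positive power of $1+bt$. Thus $S_n$ is hypoexponential, and (iii) fails.
\end{proof}

\section{Concluding Remarks}\label{sec:4}

Under the assumptions of \cite{Y20}, identity (\ref{mix}) characterizes the exponential distribution for all distinct positive coefficients. The hypothesis that $S_n$ is hypoexponential with $n$ phases of unknown rates behaves differently. For coefficients as in (\ref{form}), it is never sufficient when $n=2$. When $n\ge3$, it is sufficient outside a set of dimension $\lfloor n/2\rfloor+1$.

We allowed ties among the coefficients, except for the largest one. This exception is needed. For the coefficients $(1,1,q)$ with $0<q<1$, condition (B) holds. Let $\sigma_k>0$ be the partial sums of the Taylor coefficients of $1/(2+x)$. The distributions in (\ref{atom}) are infinitely divisible, so
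\[
\varphi(t)=\prod_{k\ge0}\Big(\frac{1+q^{k+1}t}{1+q^kt}\Big)^{3\sigma_k}
\]
is a Laplace transform. It satisfies $\varphi(t)^2\varphi(qt)=(1+t)^{-3}$, which no exponential transform does.

The restriction to three phases in Theorem \ref{t2} is needed as well. For the coefficients $(1,q^4,q^5)$ and
\[
\varphi(t)=\frac1{1+t}\prod_{k\ge1}\frac{1+q^{3k+1}t}{1+q^{3k}t},
\]
the sum $S_3$ has four phases, with means $1,q^3,q^5,q^6$. This follows from the factorization $1+x^4+x^5=(1+x+x^2)(1-x+x^3)$.

We have not computed a value of $K(n)$. For $n\ge4$, Corollary \ref{c2} gives the dimension of the exceptional set, but an explicit list of its points remains to be found.

\end{document}
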